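# How Accurate Must the State Estimate Be? Sharp Decay and Noise Thresholds for PI Passivity-based Control of Power Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which estimation errors the PI passivity-based controller of switched power converters can tolerate without losing global regulation. We use the averaged model with unconstrained duty ratio, under the usual rank and damping conditions. For any number of switches, every square-integrable error is tolerated, and the exponent 2 cannot be raised for any strictly dissipative converter with unswitched sources. For single-switch converters whose input vector field vanishes at some state, such as the boost, buck-boost and Ćuk converters, we find the exact threshold. It is $\kappa_\star=\sqrt{2P/K_I}$, where $K_I$ is the integral gain and $P$ is an explicit power that does not depend on the gains. The error $\kappa/\sqrt{1+t}$ is tolerated if and only if $|\kappa|<\kappa_\star$. Under white noise of amplitude $\sigma>0$, a stationary distribution exists if and only if $\sigma<\kappa_\star$, and we determine which of its moments are finite. In contrast, if the duty ratio is saturated, a strictly dissipative converter with diagonal gains tolerates every vanishing error.

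## 1 Introduction

The PI passivity-based controller (PI-PBC) of [3] globally regulates a broad family of power converters for all positive gains. It needs the whole state, which in practice has to be estimated. Bobtsov, Ortega, Nikolaev and He [1] supply an observer that becomes exact in finite time, after which the state-feedback proof applies. In their Remark 5 they leave open the global stability of the loop with the asymptotic version of that observer. This suggests a question about the controller itself: *how inexact can the estimate be before global regulation is lost?*

The closest result is due to Zonetti, Bergna-Diaz, Ortega and Monshizadeh [11], who prove exponential convergence of the state-feedback loop and study parameter mismatch and saturation. Their rate depends on a bound on the control signal, so it gives no global tolerance to estimation errors. For unmeasured states they rely on finite-time observers. A semi-global separation principle for dissipative systems is given in [7]. Convergence of passive and dissipative systems under inputs of finite energy is proved in [4, 5]. These results do not apply directly here, because the error enters the integrator, whose state is absent from the dissipation. It is also known that global asymptotic stability alone does not guarantee tolerance of vanishing perturbations [9].

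For the model of [1], in which the duty ratio is unconstrained, we obtain the following answer under Assumption 1 below.

**R1** Every error in $\mathcal L_p$, $1\le p\le2$, and every error that is $o(t^{-1/2})$, is tolerated. For strictly dissipative converters with unswitched sources, some error that is $O(t^{-1/2})$ is not.

**R2** For single-switch converters whose input vector field has a zero, the critical error is exactly $\kappa_\star/\sqrt t$. All other single-switch converters tolerate every vanishing error.

**R3** For the first class in R2, the same $\kappa_\star$ is the critical amplitude of white measurement noise. Hence any noise level imposes a finite upper limit on the integral gain.

**R4** For the strictly dissipative members of that class, no other choice of the PI's input signal tolerates all errors that are $O(t^{-1/2})$.

The failures are divergences of the integrator, along which the duty ratio is not confined to its physical range. They delimit the global theory of the unconstrained model. Proposition 5 shows that, for strictly dissipative converters with diagonal gains, saturation removes the decay threshold.

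We borrow two techniques. The first is a cross term in the Lyapunov function, used for this loop in [11], which we normalize and combine with a logarithmic rescaling as in [8]. The second is the correction of an energy function by averaging at high energy. Hairer [2] used it, together with test functions, to find a noise threshold and power-law tails for two coupled oscillators. Our stochastic argument follows his strategy, and also settles the critical cases for the present system.

Section 2 formulates the problem. Section 3 proves R1, and Section 4 proves R2 and R3. Section 5 treats other outputs and saturation, Section 6 the Ćuk converter, and Section 7 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm or the induced matrix norm. The letters $c,C$ denote positive constants that may change from line to line. Differential inequalities hold almost everywhere.

## 2 The PI-PBC and Problem Formulation

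The converter model is
$$\dot x=\Big(J_0+\sum_{i=1}^mJ_iu_i-R\Big)Qx+\Big(G_0+\sum_{i=1}^mG_iu_i\Big)E,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $J_i=-J_i^\top$, $R=R^\top\ge0$ and $Q=Q^\top>0$. Using $Q^{1/2}x$ as the state, we may assume $Q=I_n$. We call the converter *strictly dissipative* if $R>0$, and its sources *unswitched* if $G_iE=0$ for $i\ge1$.

Fix an equilibrium $(x^\star,u^\star)$ and put
$$z=x-x^\star,\qquad v=u-u^\star,\qquad J(v)=\sum_{i=1}^m v_iJ_i,\qquad A=J_0+J(u^\star)-R.$$
Let $B$ have columns $J_ix^\star+G_iE$. The passive output is $y=B^\top z$. If it is evaluated at an estimate $\hat x$, the controller receives $y+e$, where $e=B^\top(\hat x-x)$. The PI-PBC is then
$$\dot x_c=y+e,\qquad u=-K_P(y+e)-K_Ix_c,$$
with symmetric gains $K_P\ge0$ and $K_I>0$. With $s=-K_Ix_c-u^\star$, the closed loop is
$$\dot z=(A+J(v))z+Bv,\qquad \dot s=-K_I(y+e),\qquad v=s-K_P(y+e).\tag{1}$$

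The next assumption is in force throughout.

**Assumption 1.** $\operatorname{rank}B=m$ and $D:=R+BK_PB^\top>0$.

The second condition is the damping injection condition of [6]. It holds for all gains when $R>0$, which is the hypothesis of [1].

The energy $W=\frac12|z|^2+\frac12s^\top K_I^{-1}s$ satisfies
$$\dot W=-z^\top Dz-(s+K_Py)^\top e.\tag{2}$$
We take $e$ locally integrable. Since $|\dot W|\le C(1+|e|)(1+W)$, solutions do not escape in finite time in either time direction.

**Problem formulation.** Say that $e$ is *tolerated* if every solution of (1) satisfies $(z,s)\to0$. Determine how fast $e$ must decay to be tolerated.

Our sufficient conditions hold trajectory by trajectory. They therefore also apply when $e$ is generated by an observer inside the loop.

## 3 The Critical Decay Exponent

**Lemma 1.** There is a smooth function $U$, with $W/2\le U\le2W$, such that along (1)
$$\dot U\le-c\,\frac{U}{1+U}+C\sqrt U\,|e|.\tag{3}$$
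Moreover, every solution has the following properties.

(a) Suppose $e\to0$. Suppose also that, for some smooth radially unbounded $V$ and some $\eta>0$, we have $\dot V\le V/t-\eta$ whenever $t$ and $V$ are large. Then $(z,s)\to0$.

(b) If $e$ is bounded and $|s|\to\infty$, then $z$ does not converge to zero.

*Proof.* Let $\Xi=s^\top y/(1+W)$. Then $|\Xi|\le C\min\{1,W\}$ and $|\nabla\Xi|\le C\sqrt W/(1+W)$. For $e=0$,
$$\frac{d}{dt}(s^\top y)=-y^\top K_Iy+s^\top B^\top\big[(A+J(v))z+Bs-BK_Py\big]\ge|Bs|^2-C|z|^2-C|s||z|\sqrt{1+W},$$
and $|\dot W|\le C|z|^2$. The error adds to the vector field a term of norm at most $C(1+|z|)|e|$. Young's inequality and $\operatorname{rank}B=m$ therefore give
$$\dot\Xi\ge c\,\frac{|s|^2}{1+W}-C|z|^2-C\,\frac{(1+|z|)\sqrt W}{1+W}\,|e|.\tag{4}$$
By (2) and (4), $U=W-\varepsilon\Xi$ has the required properties for small $\varepsilon>0$.

(a) If $V\to\infty$, then $\frac d{dt}(V/t)\le-\eta/t$ for large $t$, which eventually makes $V$ negative. Hence $\liminf U<\infty$. Take $U_1>\liminf U$ and any $\delta\in(0,U_1)$. For large $t$, (3) bounds $\dot U$ by a negative constant on $\{\delta\le U\le U_1\}$. Thus $\limsup U\le\delta$.

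(b) If $z\to0$, then (4) bounds $\dot\Xi$ below by a positive constant for large $t$. This is impossible because $\Xi$ is bounded. ∎

**Proposition 1.**

(i) If $e\in\mathcal L_p$ for some $p\in[1,2]$, or if $|e(t)|=o(t^{-1/2})$, then $e$ is tolerated.

(ii) Suppose $R>0$ and the sources are unswitched, and fix $x(0)$. For every $s(0)$ of sufficiently large norm there is a smooth error with
$$|e(t)|\le C\big(|s(0)|^2+t\big)^{-1/2}$$
for which $|s|\to\infty$ and $x\not\to x^\star$. Here $C$ does not depend on $s(0)$. In particular, for every $p\in(2,\infty]$, some errors of arbitrarily small $\mathcal L_p$ norm are not tolerated.

*Proof.* (i) The last term of (3) is at most $C(1+U)|e|$. By Young's inequality it is also at most $\frac c2\frac U{1+U}+C(1+U)|e|^2$. Since $\min\{|e|,|e|^2\}\le|e|^p$,
$$\frac d{dt}\ln(1+U)\le-\frac c2\,\frac U{(1+U)^2}+C|e|^p.$$
If $e\in\mathcal L_p$, it follows that $U$ has a finite limit and that $U/(1+U)^2$ is integrable. The limit is therefore zero.

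For the second claim, (3) gives $\dot U\le-c/2+U/t+Ct|e|^2$ when $U\ge1$, and Lemma 1(a) applies.

(ii) For every input, $\frac d{dt}\frac12|x|^2=-x^\top Rx+x^\top G_0E$. Hence $|z|\le Z$, with $Z$ independent of the input. Apply $e=-\kappa s/|s|^2$ with $\kappa=|D|Z^2+2$. By (2),
$$\dot W\ge2-C\kappa Z/|s|.$$
Since $z$ is bounded, $\dot W\ge1$ whenever $W$ is large. For large $|s(0)|$ we obtain $W(t)\ge W(0)+t$, and so $|s(t)|^2\ge c(|s(0)|^2+t)$. The resulting signal $e(t)$ has the stated bound, and Lemma 1(b) gives $x\not\to x^\star$. ∎

**Remark 1.** The question in [1, Remark 5] is an easy case of (i). The error equations of that observer are
$$\hat x-x=\Phi\tilde\theta,\qquad\dot\Phi=(A+J(v))\Phi,\qquad\dot{\tilde\theta}=-\gamma\Delta^2\tilde\theta.$$
When $R>0$, $\Phi$ decays exponentially for every input, and $|\tilde\theta|$ does not increase. Global regulation follows without any condition on $\Delta$.

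## 4 Exact Thresholds for Single-switch Converters

Let $m=1$, and write $J=J_1$ and $b=B$.

**Assumption 2.** $m=1$ and $b\in\operatorname{range}J$. Equivalently, the input vector field $Jx+G_1E$ vanishes at some state.

This holds if the sources are unswitched or if $J$ is invertible.

**Remark 2.** If $b\notin\operatorname{range}J$, as for the buck converter, there is no decay threshold. Choose $\beta\in\ker J$ with $\beta^\top b=1$. Then
$$\frac d{dt}(s\beta^\top z)=s(\beta^\top Az+v)-K_I(y+e)\beta^\top z\ge\tfrac12s^2-C(|z|^2+e^2).$$
For small $\varepsilon>0$, the positive definite quadratic form $V=W-\varepsilon s\beta^\top z$ satisfies $\dot V\le-cV+Ce^2$. Every vanishing error is therefore tolerated.

### 4.1 The limiting dissipated power

Let Assumption 2 hold, and let $\Pi$ be the orthogonal projector onto $\ker J$. Every nonzero $\beta\in\ker J$ is orthogonal to $b$, so
$$-\beta^\top A\beta=\beta^\top R\beta=\beta^\top D\beta>0.\tag{5}$$
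Thus $\Pi A$ and $\Pi A^\top$ are invertible on $\ker J$, and there is a unique $z_\infty$ with
$$Jz_\infty+b=0,\qquad\Pi Az_\infty=0.\tag{6}$$
Define
$$\boxed{P:=z_\infty^\top Rz_\infty,\qquad\kappa_\star:=\sqrt{2P/K_I}.}$$
We have $z_\infty\ne0$ and $b^\top z_\infty=0$. Hence $P=z_\infty^\top Dz_\infty>0$.

With $w=z-z_\infty$ and $a=Az_\infty$, the plant becomes
$$\dot w=(A+vJ)w+a,\qquad y=b^\top w,\qquad\Pi a=0.$$

**Remark 3.** Block inversion shows that $(A+vJ)^{-1}\to(\Pi A|_{\ker J})^{-1}\Pi$ as $|v|\to\infty$. So $z_\infty$ is the limit of the open-loop equilibria, and $P$ is the limit of their incremental dissipation. At these equilibria $vy=z^\top Rz$. This suggests that a wound-up integrator obeys $\dot s\approx-K_I(P/s+e)$. The proofs do not use this approximation. The next lemma replaces it with inequalities that also hold far from the open-loop equilibria.

The vector field of (1) is $X_0-eX_1$, where, as differential operators,
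$$X_0=\big(Aw+a+(s-K_Py)Jw\big)^\top\nabla_w-K_Iy\,\partial_s,\qquad X_1=K_P(Jw)^\top\nabla_w+K_I\partial_s.$$
To treat deterministic errors and noise together, define for $\sigma\ge0$
$$\mathcal G=X_0+\tfrac12\sigma^2X_1^2,\qquad\nu=\tfrac12K_I\sigma^2.$$

**Lemma 2.** For each $\sigma\ge0$ there are smooth functions $V_+,V_-$ and a constant $V_0\ge1$ such that
$$V_+=W+O(|w|),\qquad V_\pm=\frac{s^2}{2K_I}+O(1+|w|^2)\tag{7}$$
everywhere. On $\{V_\pm\ge V_0\}$, respectively, they satisfy
$$\pm\big(\mathcal GV_\pm-\nu+P\big)\le-c|w|^2+C/\sqrt{V_\pm},\tag{8}$$
$$\big|X_1V_\pm-\operatorname{sgn}(s)\sqrt{2K_IV_\pm}\big|\le C(1+|w|),\tag{9}$$
where $\operatorname{sgn}0=1$. Moreover, $V_-\le Cs^2$ on $\{V_-\ge V_0\}$.

*Proof.* **Step 1: the energy.** We have $X_0W=-z^\top Dz$, $X_1W=s+K_Pb^\top w$ and $X_1^2W=K_I+K_P^2b^\top Jw$. Therefore, for a constant vector $\ell_0$,
$$\mathcal GW=\nu-P-w^\top Dw+\ell_0^\top w.\tag{10}$$

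**Step 2: correctors.** For $S\ge1$, let $\langle s\rangle=\sqrt{s^2+S^2}$ and $g=s/\langle s\rangle^2$. Then $|g|,|g'|,|g''|\le2/\langle s\rangle$ and $sg=1-S^2/\langle s\rangle^2$. If $\phi(w)$ is a homogeneous polynomial of degree $k\in\{1,2\}$, direct differentiation gives
$$\mathcal G(g\phi)=sg\,\nabla\phi^\top Jw+O\Big(\frac{1+|w|^{k+1}}{\langle s\rangle}\Big),\qquad X_1(g\phi)=O\Big(\frac{|w|^k}{\langle s\rangle}\Big),\tag{11}$$
with constants independent of $S$.

Given $\ell\in\mathbb R^n$, choose $\beta\in\ker J$ with $\Pi A^\top\beta=\Pi\ell$. Then $\ell=A^\top\beta+J^\top\alpha$ for some $\alpha$. Put $h_\ell=\beta^\top w+g\,\alpha^\top w$. Since $\beta^\top J=0$ and $\beta^\top a=0$,
$$\mathcal Gh_\ell=\ell^\top w+O\Big(\frac{1+|w|^2}{\langle s\rangle}+\frac{S^2|w|}{\langle s\rangle^2}\Big),\qquad|h_\ell|+|X_1h_\ell|\le C|w|.\tag{12}$$

Next let $R_\tau=\exp(\tau J^\top)R\exp(\tau J)$, and define
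$$\bar R=\int_0^1R_\tau\,d\tau,\qquad M=\int_0^1(1-\tau)R_\tau\,d\tau.$$
Integration by parts gives $J^\top M+MJ=\bar R-R$.

We claim that $\bar R>0$. By analyticity, $\ker\bar R$ is a $J$-invariant subspace of $\ker R$. The latter has dimension at most one, because $R+K_Pbb^\top>0$. A real line invariant under a skew-symmetric matrix lies in its kernel, and (5) excludes such a line from $\ker R$. This proves the claim.

**Step 3: the upper function.** Set $V_+=W-h_{\ell_0}$. Fix $S\ge8|M|$ so large that the term $O(|w|^2/\langle s\rangle)$ in (12), for $\ell=\ell_0$, is at most $\frac14w^\top Dw$. From now on constants may depend on $S$. By (10), (12) and Young's inequality,
$$-C|w|^2-C/\langle s\rangle\le\mathcal GV_+-\nu+P\le-c|w|^2+C/\langle s\rangle.\tag{13}$$
If $|w|^2\ge2C/c$, the right side is at most $-c|w|^2/2$. Otherwise $w$ is bounded, and $V_+$ is at most a constant times $\langle s\rangle^2$. In both cases (8) holds for $V_+$.

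**Step 4: the lower function.** Let $F=\frac12|w|^2-g\,w^\top Mw-h_a$. Since $X_1|w|^2=0$, we have $\mathcal G(\frac12|w|^2)=-w^\top Rw+a^\top w$. With (11) and (12), this gives
$$F\ge\tfrac14|w|^2-C,\qquad\mathcal GF=-w^\top\bar Rw+O\big((1+|w|^3)/\langle s\rangle\big).$$
Choose $C_1$ with $V_+\le C_1(1+s^2+|w|^2)$, and set $V_-=V_+-\lambda F$ with $\lambda\ge8C_1$. For some $C_\lambda>0$,
$$V_-\le C_1s^2-\tfrac\lambda8|w|^2+C_\lambda.$$
On $\{V_-\ge2C_\lambda\}$ we therefore have
$$V_-\le2C_1s^2,\qquad|w|^2\le8C_1s^2/\lambda.\tag{14}$$
For large $\lambda$, the cubic remainder in $\mathcal GF$ is at most $\frac12w^\top\bar Rw$ on this set. There, (13) gives
$$\mathcal GV_--\nu+P\ge\tfrac\lambda2w^\top\bar Rw-C|w|^2-C(1+\lambda)/\langle s\rangle,$$
with $C$ independent of $\lambda$. Fixing $\lambda$ large and using (14) proves (8) for $V_-$.

**Step 5: the remaining bounds.** The bounds (7) follow from the definitions. By (11), (12) and (14), $X_1V_\pm=s+O(|w|)$ on the sets considered. By (7), $\big||s|-\sqrt{2K_IV_\pm}\big|\le C(1+|w|)$ there. This proves (9). ∎

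### 4.2 Decaying estimation errors

**Proposition 2.** Let Assumptions 1 and 2 hold.

(i) If $\limsup_{t\to\infty}\sqrt t\,|e(t)|<\kappa_\star$, then $e$ is tolerated.

(ii) Suppose $e$ is bounded and, for all large $t$, has a fixed sign and satisfies $\sqrt t\,|e(t)|\ge\kappa_\star$. Then, for a nonempty open set of initial conditions, $|s(t)|\ge c\sqrt t$ for large $t$ and $x\not\to x^\star$.

In particular, $e(t)=\kappa/\sqrt{1+t}$ is tolerated if and only if $|\kappa|<\kappa_\star$.

*Proof.* Use Lemma 2 with $\sigma=0$.

(i) By (8), (9) and Young's inequality, when $V_+\ge V_0$,
$$\dot V_+\le-P+|e|\sqrt{2K_IV_+}+C\big(V_+^{-1/2}+|e|+e^2\big).$$
Now $|e|\sqrt{2K_IV_+}\le V_+/t+\frac12K_Ite^2$, and $\limsup\frac12K_Ite^2<P$. Lemma 1(a) applies.

(ii) Consider states at which $s$ has the sign opposite to that of $e$. By (8), (9), Young's inequality and the boundedness of $e$, when $V_-\ge V_0$,
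$$\dot V_-\ge-P-CV_-^{-1/2}+|e|\big(\sqrt{2K_IV_-}-C\big).$$
Write $V_-=t\rho^2$ with $\rho>0$. If $\rho\ge\sqrt P$ and $t$ is large, the last bracket is positive, so we may replace $|e|$ by $\kappa_\star/\sqrt t$. Since $\kappa_\star\sqrt{2K_I}=2\sqrt P$,
$$2t\rho\dot\rho\ge-(\rho-\sqrt P)^2-Ct^{-1/2}.$$
Let $\rho_0(t)=\sqrt P+t^{-1/4}$. For a sufficiently large $t_1$, all $t\ge t_1$ and $\sqrt P\le\rho\le\rho_0$, we get
$$\dot\rho\ge-Ct^{-3/2}>\dot\rho_0.$$
Hence $\rho(t_1)>\rho_0(t_1)$ implies $\rho\ge\rho_0$ for as long as $s$ keeps its sign. During that time $Cs^2\ge V_-\ge Pt$. So $s$ never changes sign, and $|s|\ge c\sqrt t$.

By (7), the states required at time $t_1$ form a nonempty open set. So does their backward image at time zero. Lemma 1(b) gives $x\not\to x^\star$.

The last statement follows by shifting the time origin. ∎

**Remark 4.** For $e=0$, (8) gives $\dot V_-\ge-2P$ when $V_-$ is large. Starting from $w=0$ and a large $s_0$, the time needed to reach a fixed ball is thus at least $cs_0^2$. Under Assumption 2, no exponential estimate can hold uniformly over all initial conditions. The dependence of the rate on the initial condition in the proof of [11, Proposition 7] is therefore unavoidable.

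### 4.3 White measurement noise

We now replace $e\,dt$ by $\sigma\,d\omega$, where $\sigma>0$ and $\omega$ is a standard Brownian motion. The noise enters both the proportional and the integral channel. We use the Stratonovich interpretation, which models wide-band noise. The state $\chi=(w,s)$ solves
$$d\chi=X_0\,dt-\sigma X_1\circ d\omega,\tag{15}$$
whose generator is $\mathcal G$. By (10), $\mathcal GW\le C$. So the process is nonexplosive and, having smooth coefficients, Feller.

**Proposition 3.** Let Assumptions 1 and 2 hold. Then (15) has an invariant probability measure if and only if $\sigma<\kappa_\star$, that is,
$$K_I<2P/\sigma^2.$$
In that case, for every invariant probability measure $\pi$ and every $q>0$,
$$\int|\chi|^q\,d\pi<\infty\iff\int|s|^q\,d\pi<\infty\iff q<q_\star:=\frac{\kappa_\star^2}{\sigma^2}-1.$$

*Proof.* Define $q_\star$ by this formula for all $\sigma>0$, so that $P-\nu=\nu q_\star$.

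**Step 1: two tools.** Let $\pi$ be an invariant probability measure. If $\phi$ is smooth and bounded, and $\mathcal G\phi$ is bounded below, then
$$\int\mathcal G\phi\,d\pi\le0.\tag{16}$$
To see this, start the process with law $\pi$ and apply Dynkin's formula on $[0,1]$, stopped on leaving a large ball. As the radius grows, the expected increment of $\phi$ tends to zero. Fatou's lemma gives (16).

Next, for $V=V_\pm\ge V_0$, (9) gives
$$\frac{\sigma^2(X_1V)^2}{2V}=2\nu+O\Big(\frac{1+|w|^2}{\sqrt V}\Big).$$
Fix $\bar\mu>0$. For large $V$, the term $-c|w|^2$ in (8) absorbs $\bar\mu$ times the quadratic part of this remainder. Thus, uniformly in $|\mu|\le\bar\mu$, for large $V=V_\pm$,
$$\pm\Big(\mathcal GV+\mu\,\frac{\sigma^2(X_1V)^2}{2V}-\nu(2\mu-q_\star)\Big)\le\frac C{\sqrt V}.\tag{17}$$
We combine this with the identity $\mathcal Gf(V)=f'(V)\mathcal GV+\frac12\sigma^2f''(V)(X_1V)^2$.

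**Step 2: existence and finite moments.** Let $0<q<q_\star$. Take a smooth $\Psi\ge0$ equal to $V_+^{1+q/2}$ outside a compact set. By (7) and (17) with $\mu=q/2$,
$$\mathcal G\Psi\le C-cW^{q/2}.$$
Dynkin's formula bounds the time averages of $\mathbb E\,W^{q/2}$. The time-averaged laws are therefore tight, and the Krylov–Bogoliubov theorem gives an invariant probability measure.

For any invariant $\pi$, apply (16) to $\phi=-N\Psi/(N+\Psi)$. By convexity,
$$\mathcal G\phi\ge(1+\Psi/N)^{-2}\big(cW^{q/2}-C\big).$$
Letting $N\to\infty$ gives $\int W^{q/2}d\pi\le C/c$.

**Step 3: every invariant $\pi$ charges $\{V_->V_1\}$, for every $V_1$.** We use the support theorem [10], localized to a bounded region. It says that if a piecewise constant $e$ steers (1) from a point into an open set at time $T$, then (15), started at that point, lies in that set at time $T$ with positive probability.

Take $(w,s)$ in the support of $\pi$, and apply $e=-\tau/T$ on $[0,T]$. As $T\to0$, the endpoint tends to $(\exp(K_P\tau J)w,\ s+K_I\tau)$. The first component has norm $|w|$, so by (7) this point lies in $\{V_->V_1\}$ for large $\tau$. For small $T$, the same input steers a neighborhood of $(w,s)$ into that set. Invariance gives $\pi(V_->V_1)>0$.

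**Step 4: nonexistence and infinite moments.** Write $V=V_-$. Let $k=2+|q_\star|/2$ and, for $N\ge1$, set
$$\psi_N(V)=V^{q_\star/2}\exp(-4V^{-1/4})\,(1+V/N)^{-k}.$$
Then
$$\mu:=\frac{V\psi_N'}{\psi_N}=\frac{q_\star}2+V^{-1/4}-\frac{kV}{N+V}$$
is bounded on $V\ge1$, uniformly in $N$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, nondecreasing, and positive exactly on $(V_1,\infty)$. Let $f_N$ vanish on $(-\infty,V_1]$ and satisfy $f_N'=\vartheta\psi_N$ beyond it. Since $\psi_N=O(V^{-2})$, each $f_N$ is bounded. Discard the nonnegative term containing $\vartheta'$ and use (17). For a large $V_1$, independent of $N$,
$$\mathcal Gf_N(V)\ge\nu\,\vartheta\psi_N\Big(V^{-1/4}-\frac{2kV}{N+V}\Big)\quad\text{on }\{V>V_1\},$$
and $\mathcal Gf_N(V)=0$ elsewhere. The right side is bounded, so (16) gives
$$\int_{V>V_1}\vartheta\psi_NV^{-1/4}\,d\pi\le2k\int_{V>V_1}V^{q_\star/2}\frac V{N+V}\,d\pi.$$
The left side increases with $N$ and is positive by Step 3. If $\int_{V>V_1}V^{q_\star/2}d\pi$ were finite, the right side would tend to zero by dominated convergence. Hence this integral is infinite.

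If $q_\star\le0$, this is impossible for a probability measure, so no invariant one exists. If $q_\star>0$, the bound $V_-\le Cs^2$ gives $\int|s|^{q_\star}d\pi=\infty$, and all higher moments are infinite too. ∎

For example, the integrator has a finite stationary second moment exactly when $K_I<2P/(3\sigma^2)$. Since $P$ does not depend on $K_P$, increasing the proportional gain moves none of these thresholds.

## 5 Other Outputs and Saturation

We first show that the passive output is not the cause of the critical rate. The next result covers, in particular, the classical PI on the voltage error.

**Proposition 4.** Let $R>0$ and let Assumption 2 hold. Replace $y$ in (1) by any locally Lipschitz function $Y(z)$. For all $K_P\ge0$ and $K_I>0$, there are an error $e=O(t^{-1/2})$ and a solution with $|s|\to\infty$ and $z\to z_\infty\ne0$.

*Proof.* Since $\Pi a=0$, we can write $a=-Jd$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma Y(z_\infty)\le0$. Start with $\varsigma s(0)$ large and $w(0)=d/s(0)$, and apply $e=-\kappa/s$. The vector $\zeta=sw-d$ satisfies $\zeta(0)=0$ and
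$$\dot\zeta=(A+vJ)\zeta+Ad-(Y+e)(K_PJd+K_Iw).$$
As long as $|w|\le1$ and $|e|\le1$, the forcing term is bounded independently of $\kappa$ and $s(0)$. Since $R>0$, so is $\zeta$. Hence $|w|\le C_2/|s|$ and $\varsigma Y\le C_3/|s|$, with constants independent of $\kappa$ and $s(0)$.

Take $\kappa=C_3+1$. Then $\frac d{dt}|s|\ge K_I/|s|$. If $|s(0)|>\max\{\kappa,C_2,|d|\}$, the inequalities $|w|<1$ and $|e|<1$ persist for all time. So $s^2\ge s(0)^2+2K_It$, and the claims follow. ∎

Saturation, which is used in the simulations of [1], changes the answer. Suppose $u^\star\in(0,1)^m$, and let $\varphi_i$ clip its argument to $[-u_i^\star,1-u_i^\star]$. Stability under monotone input maps with exact measurements is studied in [11]. The following estimate includes estimation errors.

**Proposition 5.** Let $R>0$, let $K_P$ and $K_I$ be diagonal, and replace the last equation of (1) by $v=\varphi(s-K_P(y+e))$. Then every error with $e(t)\to0$ is tolerated.

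*Proof.* Let
$$W_s=\tfrac12|z|^2+\sum_i(K_I)_{ii}^{-1}\int_0^{s_i}\varphi_i(\tau)\,d\tau.$$
This function is radially unbounded, and
$$c\min\{1,W_s\}\le|z|^2+|\varphi(s)|^2\le CW_s.$$
Since each $\varphi_i$ is nondecreasing and bounded,
$$\dot W_s=-z^\top Rz+(y+e)^\top(v-\varphi(s))-e^\top v\le-z^\top Rz+C|e|.$$
Both $|v-\varphi(s)|$ and $|\frac d{dt}\varphi(s)|$ are at most $C(|z|+|e|)$, and $A+J(v)$ is bounded. Therefore
$$\frac d{dt}\big(\varphi(s)^\top y\big)\ge c|\varphi(s)|^2-C(|z|^2+|e|^2).$$
For small $\varepsilon>0$, the function $U_s=W_s-\varepsilon\varphi(s)^\top y$ lies between $W_s/2$ and $2W_s$, and
$$\dot U_s\le-c\min\{1,U_s\}+C(|e|+|e|^2).$$
Hence $U_s\to0$. ∎

## 6 Application to the Ćuk Converter

The example of [1] is
$$\begin{aligned}L_1\dot i_1&=-r_1i_1-(1-u)v_2+E,&\qquad C_1\dot v_2&=(1-u)i_1+ui_3,\\ L_2\dot i_3&=-r_2i_3-uv_2-v_4,&C_2\dot v_4&=i_3-v_4/r.\end{aligned}$$
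Its dissipation matrix is singular, with kernel along $v_2$. The corresponding entry of $b$ is proportional to $i_3^\star-i_1^\star$, which is nonzero when $E>0$ and $v_4^\star<0$. Thus Assumption 1 holds for every $K_P>0$. The source is unswitched, so Assumption 2 holds as well.

The first equation of (6) says that $v_2=0$ and $i_1=i_3$. The second says that the derivatives of $L_1i_1+L_2i_3$ and $v_4$ vanish. Both currents therefore equal $i_\infty=E/(r+r_1+r_2)$, and $v_4=ri_\infty$. This gives
$$P=r_1(i_\infty-i_1^\star)^2+(r+r_2)(i_\infty-i_3^\star)^2.$$

Take the values $E=12$, $r_1=r_2=1.7$, $r=20$, $v_4^\star=-15$ and $K_I=5$ from [1], in SI units. Then $i_3^\star=-0.75$, and the low-current equilibrium has $i_1^\star\approx1.232$. Hence
$$P\approx35.5\ \text{W},\qquad\kappa_\star\approx3.77.$$
In the unconstrained model, the error $3.7/\sqrt{1+t}$ is tolerated and $3.8/\sqrt{1+t}$ is not. This holds for all positive inductances, capacitances and proportional gains.

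**Remark 5.** For the boost converter, $J$ is invertible and the source is unswitched, so $z_\infty=-x^\star$. Then $P$ is the power drawn from the source at the operating point.

## 7 Conclusions and Future Work

Under Assumption 1, the PI-PBC does not need a finite-time observer, since a square-integrable error suffices. With an unconstrained duty ratio, convergence of the observer alone is not enough in general. For the single-switch converters of Assumption 2, a wound-up integrator loses energy at the limiting rate $P$. This number fixes the critical decaying error, the critical noise amplitude and the finite stationary moments.

For several switches, we have shown that the exponent $1/2$ is critical when $R>0$ and the sources are unswitched. The exact constant in that case remains open, because the limiting dissipation can depend on the direction in which the integrator diverges.
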